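\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\te}{\tau_{\mathrm e}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Minimum time headway under norm-bounded parasitic dynamics]{The worst excess-phase delay determines the minimum employable time headway under norm-bounded parasitic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Explicit limits on the time headway of a string stable platoon are usually derived for one model of the parasitic actuation dynamics, a lag or a delay, and for one control law. We find the exact limit when the actuator is known only to lie in a ball around a stable nominal model. The ball is given by a single norm-bounded perturbation with rational weights, too small to cancel the static gain. Sensing is ideal and commands are unconstrained. Let $h^*$ be the supremum, over the linear time-invariant (LTI) members of the ball, of the low-frequency delay of the all-pass factor. Below $h^*$, some member admits no string stable causal controller based on the motion of the predecessor, not even a nonlinear one designed for that member. Above $h^*$, a single linear controller that measures only speeds and spacing is internally stable and string stable for all LTI members. It also bounds the errors independently of platoon length when the actuators in the ball are nonlinear, time-varying and different in every vehicle. For linear controllers that use the motion of $r$ predecessors, the limit is $h^*/r$. The proof rests on a minimax theorem in Hardy spaces. If the model error is at most $\varepsilon\in(0,1)$ times the command in the $L_2$ norm, then $h^*=\tau(1+\varepsilon)/(1-\varepsilon)$ for a nominal delay $\tau$, and $h^*=2\varepsilon\tau/(1-\varepsilon)$ for a nominal lag $\tau$. For $0<k_a<1$, the value $2\tau_0/(1+k_a)$ of Ma, Pagilla and Darbha is the exact limit for an explicit ball that contains every LTI actuator of unit static gain with a monotone step response and mean response time at most $\tau_0$.
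\end{abstract}

\maketitle
\raggedbottom

\section{Introduction}\label{sec:intro}

Automatic vehicle following can raise the capacity of a lane only if the vehicles travel close together. Adaptive Cruise Control (ACC) regulates the gap from onboard measurements. Cooperative ACC (CACC) adds the communicated acceleration of the predecessor, and CACC+ uses the motion of $r$ predecessors. All three commonly follow the Constant Time Headway Policy (CTHP), in which the desired gap grows with speed at a rate $h$, the time headway. The headway must be large enough for string stability, meaning that disturbances do not grow along the platoon. How large this is depends on the parasitic dynamics between commanded and actual acceleration.

A limit of twice the response time already appears in classical car-following theory~\cite{CHM}; see~\cite{SR} for the CTHP. Darbha, Konduri and Pagilla~\cite{DKP} considered a first-order lag of at most $\tau_0$ and a law with three constant gains. They showed that the threshold for this law is $2\tau_0/(1+k_a)$, where $k_a$ is the acceleration gain, and that headways above $4\tau_0/((1+r)(1+rk_a))$ suffice with $r$ predecessors. Ma, Pagilla and Darbha~\cite{MPD}, whose paper is our starting point, proved that the same values suffice for an uncertain pure delay, and that their gains also give internal stability. Further bounds are reviewed in~\cite{Massow}.

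The motivation in~\cite{MPD} is that parasitic dynamics are hard to identify. Replacing a lag by a delay still fixes their form, however, and the form matters once the control law is free. In the first-order model, feedback of the vehicle's own acceleration makes the headway as small as one likes. This is observed in~\cite[Remark 3]{DKP}, where the true limit is attributed to dynamics that the model omits. One would therefore like to know the smallest headway that any controller can guarantee, given a nominal model and a bound on what it leaves out.

Two lines of work bear on this question. For known linear plants, the complementary sensitivity integral~\cite{Middleton} gives restrictions that hold for all linear controllers~\cite{SPH,MB}. On the design side, there are optimization methods for string stability~\cite{Ploeg} and for robustness to parametric uncertainty~\cite{Huisman}. With unmodelled dynamics, string stability is a robust performance problem in the sense of~\cite{Doyle}, and such synthesis problems are in general nonconvex. We know of no earlier result that identifies the optimal headway in this setting.

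Our contribution is to identify it for every ball of actuators that satisfies Assumption~\ref{ass} below. Let $\te(P)$ be the excess-phase delay of a linear time-invariant (LTI) actuator $P$. For a delayed rational model, this is the dead time plus $\sum 2\re(1/z_k)$, summed over the right half-plane zeros $z_k$. Let $h^*$ be the supremum of $\te(P)$ over the LTI members of the ball. We prove the following.
\begin{enumerate}[(1)]
\item For $h<h^*$, some member defeats every causal controller based on the predecessor's motion. The controller may be nonlinear or adaptive and may know the actuator.
\item For $h>h^*$, one LTI controller is string stable for all LTI members. For nonlinear, time-varying and non-identical members it gives error bounds independent of platoon length.
\item For LTI controllers that use the motion of $r$ predecessors, the threshold for such length-independent bounds is $h^*/r$.
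\end{enumerate}
Thus not knowing the actuator costs no more headway than knowing that it is the worst one in the ball. For linear controllers, (1) is essentially the integral constraint of~\cite{Middleton}; the main new statement is (2). Throughout, sensing is ideal, commands are unconstrained, and vehicles share neither their commands nor relayed information.

The controller has the internal model structure of~\cite{MZ}. Its existence follows from a minimax theorem, whose proof builds the feedback from the dual extremal function of a worst-case problem. Hardy space duality has been used for robust performance before~\cite{OZ}, and the passage from a stationary analytic function to a global certificate is in the spirit of~\cite{Lempert,HM}. For robust stabilization alone, it is known that nonlinear controllers have no advantage against unstructured uncertainty~\cite{KGP}.

Section~\ref{sec:prelim} gives the model and definitions. Section~\ref{sec:main} contains the main results, Section~\ref{sec:examples} computes $h^*$ for three families, and Section~\ref{sec:conclusion} concludes. Two longer proofs are in the appendices.

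\section{Preliminaries}\label{sec:prelim}

Hardy spaces refer to the half-plane $\re s>0$, and we use their standard properties~\cite{Garnett}. Transfer functions are real on the real axis unless stated otherwise, and $\cB$ is the set of real $\Delta\in H^\infty$ with $\|\Delta\|_\infty\le1$. The norms of $L_2[0,T]$ and $L_2[0,\infty)$ are $\|\cdot\|_T$ and $\|\cdot\|_2$. A transfer function applied to a signal denotes the corresponding causal operator, and a hat denotes the Laplace transform. Integrals in $\omega$ without limits are over $\mathbb R$, with transfer functions evaluated at $j\omega$. Positive constants $c,C$ may change from line to line.

\subsection{Vehicle string model}

Vehicle $0$ leads vehicles $1,2,\dots$, with $\dot x_i=v_i$ and $\dot v_i=a_i$. For a standstill distance $d$ and a headway $h>0$, the spacing error is
\[
\delta_i=x_i-x_{i-1}+d+hv_i .
\]
Until $t=0$ the platoon travels at constant speed with $\delta_i=0$. From now on $x_i$ and $v_i$ denote deviations from that motion. Then
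\begin{equation}\label{eq:kin}
s^2\delta_i=(1+hs)a_i-a_{i-1}.
\end{equation}

An actuator turns the command $u_i$ into the acceleration $a_i$. We call it \emph{admissible} if its signals satisfy, for some $q_i$,
\begin{equation}\label{eq:act}
a_i=P_0u_i+Wq_i,\qquad z_i=u_i-Vq_i,\qquad \|q_i\|_T\le\|z_i\|_T\quad\text{for all }T>0 .
\end{equation}
Here $P_0$ is the nominal model and $W,V$ are weights. The admissible actuators form the \emph{ball}. The usual additive ball has $V=0$. If also $W=\varepsilon$, then \eqref{eq:act} says that $\|a_i-P_0u_i\|_T\le\varepsilon\|u_i\|_T$. For $P_0=e^{-\tau s}$, this covers unequal throttle and brake gains and a drifting gain, as well as neglected dynamics, provided that their combined effect obeys the bound.

\begin{assumption}\label{ass}
The function $P_0\in H^\infty$ extends analytically across the imaginary axis, and $P_0(0)=1$. The weights $W,V$ are stable, proper and rational, $W$ has no zero in $\re s>0$, and $\|V\|_\infty<1$. The function $N:=W+VP_0$ satisfies $|N(0)|<1$.
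\end{assumption}

This assumption is in force throughout. It allows $P_0$ to be any stable proper rational model with dead time and unit static gain. Taking $q_i=\Delta z_i$ gives the LTI members of the ball,
\begin{equation}\label{eq:P}
\cP=\Bigl\{P_\Delta=P_0+\frac{W\Delta}{1+V\Delta}=\frac{P_0+N\Delta}{1+V\Delta}\;:\;\Delta\in\cB\Bigr\}.
\end{equation}
If $|N(0)|\ge1$, the constant $\Delta=-1/N(0)$ would give an actuator with zero static gain.

\subsection{Definitions and background results}

Write $\Pi[U](\sigma)=\frac1\pi\int\frac{\sigma U(\omega)}{\sigma^2+\omega^2}\,d\omega$ for the Poisson integral at $\sigma>0$. The inner (all-pass) factor $I$ of a nonzero $P\in H^\infty$ satisfies
\begin{equation}\label{eq:PJ}
-\log|I(\sigma)|=\Pi[\log|P|](\sigma)-\log|P(\sigma)| .
\end{equation}

\begin{definition}
The \emph{excess-phase delay} of $P$, and its worst value in the ball, are
\[
\te(P)=\lim_{\sigma\downarrow0}\frac{-\log|I(\sigma)|}{\sigma},\qquad h^*=\sup_{P\in\cP}\te(P).
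\]
\end{definition}

The limit exists and is finite for $P\in\cP$; see Step 1 of Appendix~\ref{app:minimax}. A factor $e^{-\tau s}$ contributes $\tau$, a zero $z_k$ with $\re z_k>0$ contributes $2\re(1/z_k)$, and outer (minimum-phase) factors contribute nothing. If $P$ is analytic at $0$ and $P(0)=1$, then $\log|P(j\omega)|=O(\omega^2)$. Dividing \eqref{eq:PJ} by $\sigma$ then gives the Bode-type integral (cf.~\cite{Middleton})
\begin{equation}\label{eq:bode}
-P'(0)=\te(P)-\frac1\pi\int\log|P|\,\frac{d\omega}{\omega^2}.
\end{equation}

\begin{definition}\label{def:ss}
A \emph{causal controller} for vehicle $i$ is any rule under which, in closed loop, $u_i$ on $[0,T]$ is determined by $a_{i-1}$ on $[0,T]$ for every $T$. It is \emph{string stable} at headway $h$ if there is a $C$ such that, for all $a_{i-1}\in L_2$,
\[
u_i\in L_2,\qquad \|a_i\|_2\le\|a_{i-1}\|_2,\qquad \|\delta_i\|_2\le C\|a_{i-1}\|_2 .
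\]
\end{definition}

Causal controllers include all well-posed ACC and CACC laws based on the positions, speeds and accelerations of the two vehicles. For an LTI loop $a_i=Ha_{i-1}$, the middle condition is $\|H\|_\infty\le1$. If the vehicles are identical, then also $\delta_i=H\delta_{i-1}$, so this is the criterion of~\cite{MPD}. The last condition says that the controller keeps the headway $h$.

\begin{definition}\label{def:uss}
A platoon is \emph{uniformly string stable} if there is a $C$, independent of $i$, such that whenever $v_0,a_0\in L_2$, every locally square integrable closed-loop solution satisfies
\[
\|v_i\|_2+\|a_i\|_2\le C\bigl(\|v_0\|_2+\|a_0\|_2\bigr),\qquad \|\delta_i\|_2\le C\max_{k\le i}\|a_k\|_2 .
\]
\end{definition}

Peak spacing errors are then bounded independently of $i$ as well, because $\sup_t\delta_i(t)^2\le2\|\delta_i\|_2\|\dot\delta_i\|_2$ and $\dot\delta_i=v_i-v_{i-1}+ha_i$.

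We need two published results.

\begin{lemma}[{\cite[Chapter IV, Section 1]{Garnett}}]\label{lem:dual}
Let $f_0\in L_1(\mathbb R)$, and let $\ell(\phi)=\int f_0\phi\,d\omega$ on complex $H^\infty$. There is an $f\in L_1(\mathbb R)$ that represents the same functional and has $\|f\|_1=\|\ell\|$.
\end{lemma}

\begin{lemma}[S-lemma, {\cite{PT}}]\label{lem:S}
Let $F_0,F_1$ be quadratic forms on a finite-dimensional real space, with $F_1>0$ somewhere. If $F_1\ge0$ implies $F_0\le0$, then $F_0+\mu F_1\le0$ everywhere for some $\mu\ge0$.
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $h^*$ is finite and the following hold.
\begin{enumerate}[(a)]
\item If $h<h^*$, there is a $P\in\cP$ for which no causal controller is string stable at headway $h$.
\item If $h>h^*$, there is one LTI controller of the form \eqref{eq:law} that is string stable and internally stable for every $P\in\cP$. If all followers use it, the platoon is uniformly string stable, with one constant $C$, for every assignment of admissible actuators to the vehicles.
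\end{enumerate}
\end{theorem}

Part (a) follows from Theorem~\ref{thm:nec}. Finiteness and part (b) follow from Theorems~\ref{thm:design}, \ref{thm:minimax}, \ref{thm:internal} and~\ref{thm:nonlinear}.

\subsection{Control input and error propagation for one predecessor}

Let $\cK$ be the set of stable, strictly proper, rational $K$ such that
\[
1-KP_0=O(s^2)\ \text{ as }s\to0,\qquad \|V+KW\|_\infty<1 .
\]
For $K\in\cK$, a stable strictly proper rational $Q$ with $Q(0)=1$, and a gain $\kappa>0$, consider
\begin{equation}\label{eq:law}
Xu_i=Q\,(v_{i-1}-\kappa\delta_i)-Kv_i,\qquad X=\frac{1-KP_0}{s}.
\end{equation}
Since $(1+s)X=1+O(1/s)$ at infinity, multiplying by $1+s$ gives a well-posed equation for $u_i$ with proper filters. The controller consists of rational filters and a copy of $P_0$. It needs no acceleration signal.

Put $L=V+KW$ and $B=W(1-KP_0)=N-LP_0$, so that $B=O(s^2)$. Write $w=a_{i-1}$ and $\tilde w=w-\kappa\dot\delta_i$. Differentiating \eqref{eq:law} gives $u_i=Q\tilde w-K(a_i-P_0u_i)$. With \eqref{eq:kin} and \eqref{eq:act}, this yields
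\begin{equation}\label{eq:loop}
z_i=Q\tilde w-Lq_i,\qquad a_i=QP_0\tilde w+Bq_i,\qquad s\tilde w=(s+\kappa)w-\kappa(1+hs)a_i .
\end{equation}
For $|\zeta|\le1$ define the following functions of $(s,\zeta)$:
\begin{equation}\label{eq:GDH}
\begin{gathered}
G=Q\,\frac{P_0+N\zeta}{1+L\zeta}=QP_0+\frac{QB\zeta}{1+L\zeta},\\
D=s+\kappa(1+hs)G,\qquad H=\frac{(s+\kappa)G}{D}.
\end{gathered}
\end{equation}
For the actuator $P_\Delta$, setting $\zeta=\Delta(s)$ gives
\begin{equation}\label{eq:prop}
a_i=Hw,\qquad \delta_i=\frac{(1+hs)G-1}{sD}\,w,\qquad u_i=\frac{1+V\Delta}{1+L\Delta}\,\frac{(s+\kappa)Q}{D}\,w .
\end{equation}

\subsubsection{String stability analysis}

\begin{theorem}\label{thm:nec}
If a causal controller is string stable at headway $h$ for an actuator $P\in\cP$, then $h\ge\te(P)$.
\end{theorem}

\begin{proof}
Factor $P=IP_{\rm o}$ with $P_{\rm o}$ outer, and put $b=P_{\rm o}u_i$. Then $a_i=Ib$, so $\|b\|_2=\|a_i\|_2\le\|a_{i-1}\|_2$.

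Let $a_{i-1}$ be the indicator function of $[0,T]$. By causality, the responses for different $T$ are consistent and define a response to $a_{i-1}\equiv1$. It satisfies $\|b\|_T^2\le T$ and $\|\delta_i\|_T^2\le C^2T$ for all $T$. For $\sigma>0$,
\[
\int_0^\infty e^{-\sigma t}b(t)^2\,dt=\sigma\int_0^\infty e^{-\sigma T}\|b\|_T^2\,dT\le\frac1\sigma .
\]
The Cauchy--Schwarz inequality gives $|\hat b(\sigma)|\le1/\sigma$. In the same way $|\hat\delta_i(\sigma)|\le C/\sigma$. By \eqref{eq:kin},
\[
(1+h\sigma)I(\sigma)\hat b(\sigma)=\frac1\sigma+\sigma^2\hat\delta_i(\sigma),
\]
and so $(1+h\sigma)|I(\sigma)|\ge1-C\sigma^2$. Take logarithms, divide by $\sigma$, and let $\sigma\downarrow0$.
\end{proof}

For any $L\in\cB$ with $|L|<1$ almost everywhere on the axis, define
\begin{equation}\label{eq:Phi}
m_L(\omega)=\max_{|\zeta|\le1}\Bigl|\frac{P_0+N\zeta}{1+L\zeta}\Bigr|,\qquad
\Phi(L)=\te(P_0)+\frac1\pi\int\log\frac{m_L}{|P_0|}\,\frac{d\omega}{\omega^2}.
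\end{equation}
The choice $\zeta=0$ shows that the integrand is nonnegative. If $L=V+KW$ with $K\in\cK$, then $m_L$ is even, continuous and bounded, and $m_L=|P_0|+O(\omega^2)=1+O(\omega^2)$. In that case $\Phi(L)<\infty$. We write $\rho(\omega)=\omega^2/(1+\omega^2)$.

\begin{theorem}\label{thm:design}
Let $K\in\cK$ and $h>\Phi(V+KW)$. There is a $Q$ such that, for every sufficiently small $\kappa>0$, the law \eqref{eq:law} is string stable at headway $h$ for all $P\in\cP$. Moreover, for some $c>0$,
\begin{equation}\label{eq:margin}
|H(j\omega,\zeta)|^2\le1-c\rho(\omega)\qquad(\omega\in\mathbb R,\ |\zeta|\le1).
\end{equation}
\end{theorem}

\begin{proof}
We first choose $Q$. The quotient $\varphi=(m_L^2-1)/\rho$ is a bounded continuous function of $\rho\in(0,1)$. By the Weierstrass theorem there are polynomials $p_n$, uniformly bounded on $[0,1]$, with $p_n\ge\varphi+1/n$ and $p_n\to\varphi$ pointwise on $(0,1)$. Then $1+\rho p_n(\rho)>0$ on $[0,1]$. Spectral factorization gives a stable rational $Q_n$ with a stable proper inverse such that
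\[
Q_n(0)=1,\qquad |Q_n|^{-2}=1+\rho p_n(\rho)\ge m_L^2 .
\]
We have $0\le-\log|Q_nP_0|\le C\rho-\log|P_0|$. By \eqref{eq:bode} and dominated convergence, $-(Q_nP_0)'(0)\to\Phi(L)$. Hence we can take $Q=Q_n/(1+\eta s)$, with $n$ large and $\eta>0$ small, so that $h_1:=-(QP_0)'(0)<h$. Uniformly in $|\zeta|\le1$,
\begin{equation}\label{eq:G}
|G(j\omega,\zeta)|^2\le\frac1{1+\eta^2\omega^2},\qquad G=1-h_1s+O(s^2)\ \text{ as }s\to0 .
\end{equation}

Next we choose $\kappa$. Since $G$ is bounded, \eqref{eq:G} gives the first of the bounds
\begin{equation}\label{eq:D}
|(1+hs)G-1|\le C|s|,\qquad \tfrac12|s+\kappa|\le|D|\le\tfrac32|s+\kappa|\qquad(\re s\ge0).
\end{equation}
The second follows for $\kappa\le1/(2C)$, because $D-(s+\kappa)=\kappa((1+hs)G-1)$. All transfer functions in \eqref{eq:prop} therefore lie in $H^\infty$. At $s=j\omega$,
\[
|D|^2-|s+\kappa|^2|G|^2=\omega^2(1-|G|^2)+\kappa^2h^2\omega^2|G|^2+2\kappa\omega\im\bigl[(1+jh\omega)G\bigr].
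\]
By \eqref{eq:G}, the imaginary part equals $(h-h_1)\omega+O(\omega^2)$. So the last term is nonnegative for $|\omega|\le\omega_0$, where $\omega_0>0$ does not depend on $\kappa$ or $\zeta$. For $|\omega|\ge\omega_0$ its modulus is at most $2C\kappa\omega^2$, which is at most $\frac12\omega^2(1-|G|^2)$ when $\kappa$ is small. The right side is thus at least $\min(\frac12,\kappa^2h^2)\,\omega^2$ for all $\omega$. Dividing by $|D|^2\le C(1+\omega^2)$ proves \eqref{eq:margin}, and string stability follows from \eqref{eq:prop}.
\end{proof}

It remains to close the gap between Theorems~\ref{thm:nec} and~\ref{thm:design}. It is convenient to allow irrational feedback. Call $L\in\cB$ \emph{matched} if $|L|<1$ almost everywhere on the axis and $|L-N/P_0|/\omega^2$ is integrable near $\omega=0$.

\begin{lemma}\label{lem:approx}
The set $\cK$ is nonempty. If $L$ is matched, then
\[
L(\sigma)-\frac{N(\sigma)}{P_0(\sigma)}=o(\sigma)\ \text{ as }\sigma\downarrow0,\qquad \inf_{K\in\cK}\Phi(V+KW)\le\Phi(L).
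\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}[Minimax theorem]\label{thm:minimax}
Under Assumption~\ref{ass},
\[
\inf_{K\in\cK}\Phi(V+KW)=\sup_{P\in\cP}\te(P)<\infty .
\]
\end{theorem}

\begin{proof}
The infimum is finite because $\cK$ is nonempty. By Theorems~\ref{thm:nec} and~\ref{thm:design}, any $h$ above it satisfies $h\ge\te(P)$ for all $P\in\cP$. The reverse inequality is proved in Appendix~\ref{app:minimax}.
\end{proof}

\subsubsection{Internal stability analysis}

We call the loop of vehicle $i$ internally stable if all transfer functions to $x_i,v_i,a_i,u_i$, from a disturbance added to the command and from errors added to the measured signals, lie in $H^\infty$.

\begin{theorem}\label{thm:internal}
The controller of Theorem~\ref{thm:design} is internally stable for every $P\in\cP$.
\end{theorem}

\begin{proof}
With the predecessor undisturbed, the loop is
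\[
s^2x_i=P(u_i+n_1),\qquad Xu_i=-Yx_i+n_2,\qquad Y=sK+\kappa(1+hs)Q .
\]
Here $n_1$ is the disturbance, and $n_2$ is a combination of measurement errors filtered by $Q$ or $K$. For $P=P_\Delta$ the characteristic function is
\[
\Xi=s^2X+PY=s\bigl(1+K(P-P_0)\bigr)+\kappa(1+hs)PQ=\frac{1+L\Delta}{1+V\Delta}\,D .
\]
By \eqref{eq:D}, $|\Xi|\ge c(1+|s|)$ in the half-plane. Now
\[
x_i=\frac{P(Xn_1+n_2)}{\Xi},\qquad u_i=\frac{s^2n_2-PYn_1}{\Xi}.
\]
The claim follows because $P$ and $Y$ are bounded and $|X|,|Q|,|K|\le C/(1+|s|)$.
\end{proof}

\subsubsection{Nonlinear and time-varying actuators}

\begin{theorem}\label{thm:nonlinear}
Let all followers use the controller of Theorem~\ref{thm:design} with $\kappa$ sufficiently small. Then the platoon is uniformly string stable for all admissible actuators, with a constant that does not depend on them.
\end{theorem}

\begin{proof}
Let $D_0=D(s,0)$. Eliminating $\tilde w$ from \eqref{eq:loop} gives
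\begin{equation}\label{eq:twoport}
\begin{gathered}
z_i=\tilde Qw-\tilde Lq_i,\qquad a_i=P_0\tilde Qw+\frac{sB}{D_0}q_i,\\
\delta_i=\frac{((1+hs)QP_0-1)w+(1+hs)Bq_i}{sD_0},
\end{gathered}
\end{equation}
where $\tilde Q=(s+\kappa)Q/D_0$ and $\tilde L=L+\kappa(1+hs)QB/D_0$. These are identities between causal operators, so they hold for locally square integrable signals. Since $|B|\le C|s|$ and $|D_0|\ge|s|/2$, we have $\|\tilde L-L\|_\infty\le C\kappa$. Fix $\kappa$ so small that also $\|\tilde L\|_\infty<1$. Then
\[
\|q_i\|_T\le\|z_i\|_T\le\|\tilde Qw\|_2+\|\tilde L\|_\infty\|q_i\|_T ,
\]
and hence $\|q_i\|_2\le\|z_i\|_2\le C\|\tilde Qw\|_2$.

For a weight $\mu(\omega)>0$ put $\|a\|_\mu^2=\frac1{2\pi}\int|\hat a|^2\mu^{-1}d\omega$. In particular, $\|a_i\|_\rho^2=\|a_i\|_2^2+\|v_i\|_2^2$. From \eqref{eq:D} and \eqref{eq:twoport},
\begin{equation}\label{eq:local}
\|a_i\|_\rho\le C\|\tilde Qw\|_\rho,\qquad \|\delta_i\|_2+\|\dot\delta_i\|_2\le C\|w\|_2 .
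\end{equation}
So far the inequality $h>h_1$ has not been used.

We now find a norm in which no vehicle amplifies. Fix $\omega\ne0$. For complex numbers $w,q$, define $z,a$ by the first line of \eqref{eq:twoport} at $s=j\omega$. If $|q|\le|z|$, then $q=\zeta z$ with $|\zeta|\le1$, and $a=H(j\omega,\zeta)w$. Also $|z|>|q|$ when $q=0\ne w$, since $\tilde Q(j\omega)\neq0$. By \eqref{eq:margin} and Lemma~\ref{lem:S}, there is a $\mu_0(\omega)\ge0$ with
\[
|a|^2+\mu_0(|z|^2-|q|^2)\le(1-c\rho)|w|^2\qquad\text{for all }w,q .
\]
Take the least such $\mu_0$. It is lower semicontinuous in $\omega$, hence measurable. Since $\|\tilde L\|_\infty<1$, there is a $C_1$ with $|z|^2-|q|^2\le C_1|w|^2$. So $\mu=\mu_0+c\rho/C_1$ satisfies
\begin{equation}\label{eq:diss}
|a|^2+\mu(|z|^2-|q|^2)\le|w|^2 .
\end{equation}
Setting $q=0$ shows that $\mu|\tilde Q|^2\le1-|P_0\tilde Q|^2\le C\rho$.

Apply \eqref{eq:diss} to the Fourier transforms of the signals, divide by $\mu$, integrate, and use $\|q_i\|_2\le\|z_i\|_2$. This gives the first of
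\begin{equation}\label{eq:chain}
\|a_i\|_\mu\le\|w\|_\mu,\qquad \|w\|_\mu\le C\|w\|_\rho,\qquad \|a_i\|_\rho\le C\|w\|_\mu .
\end{equation}
The second follows from $\mu\ge c\rho/C_1$, and the third from \eqref{eq:local} and $\mu|\tilde Q|^2\le C\rho$. The weight $\mu$ does not depend on the actuator. Therefore
\[
\|a_i\|_\rho\le C\|a_{i-1}\|_\mu\le C\|a_0\|_\mu\le C'\|a_0\|_\rho .
\]
The spacing error bound is in \eqref{eq:local}.
\end{proof}

\subsection{CACC+ with $r$ predecessors}

For LTI actuators, a stable vehicle loop with an LTI controller that uses the motion of up to $r$ predecessors gives
\begin{equation}\label{eq:rlaw}
u_i=\sum_{l=1}^{\min(r,i)}R_{il}\,a_{i-l},\qquad R_{il}\in H^\infty .
\end{equation}
The controllers may be of any order and may differ between vehicles.

\begin{theorem}\label{thm:r}
Let $r\ge1$.
\begin{enumerate}[(a)]
\item If $h<h^*/r$, there is a $P\in\cP$ such that no controllers \eqref{eq:rlaw} make the platoon with all actuators equal to $P$ uniformly string stable.
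\item If $h>h^*/r$, there are LTI controllers, using only the first and the $r$-th predecessor, that make the platoon uniformly string stable for all admissible actuators, with one constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that the platoon with actuator $P$ is uniformly string stable. Write $a_n=A_na_0$ and $\delta_n=S_na_0$. Definition~\ref{def:uss} gives $\|A_n\|_\infty,\|S_n\|_\infty\le C$. Let $I$ be the inner factor of $P$. By \eqref{eq:rlaw} and induction, $I^{\lceil n/r\rceil}$ divides $A_n$ in $H^\infty$, so
\[
|A_n(\sigma)|\le C|I(\sigma)|^{n/r}.
\]
On the other hand, \eqref{eq:kin} gives $(1+h\sigma)A_n(\sigma)=A_{n-1}(\sigma)+\sigma^2S_n(\sigma)$ with $A_0=1$. Hence
\[
|A_n(\sigma)|\ge(1+h\sigma)^{-n}-C\sigma/h .
\]
Put $\sigma=t/n$ and let $n\to\infty$. We obtain $e^{-ht}\le Ce^{-\te(P)t/r}$ for all $t>0$, so $h\ge\te(P)/r$. Any $P$ with $\te(P)>rh$ proves (a).

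(b) The case $r=1$ is Theorem~\ref{thm:main}(b), so let $r\ge2$. Choose $\beta\in(0,1)$ with $\bar h=(\beta+(1-\beta)r)h>h^*$. Vehicle $i\ge r$ applies the controller of Theorem~\ref{thm:main}(b) for headway $\bar h$ to the virtual predecessor $\beta x_{i-1}+(1-\beta)x_{i-r}$. Its error is
\[
\bar\delta_i=x_i-\beta x_{i-1}-(1-\beta)x_{i-r}+\bar hv_i .
\]
Each vehicle $i<r$ follows its immediate predecessor by \eqref{eq:law}, with the same $K$ and $Q$, the headway $h$, and a small $\kappa$. Estimate \eqref{eq:local} holds for these $r-1$ vehicles, so $\|a_i\|_\rho\le C\|a_0\|_\rho$ for $i<r$. For $i\ge r$, \eqref{eq:chain} gives
\[
\|a_i\|_\mu\le\beta\|a_{i-1}\|_\mu+(1-\beta)\|a_{i-r}\|_\mu .
\]
By induction and the other two bounds in \eqref{eq:chain}, $\|a_i\|_\rho\le C\|a_0\|_\rho$ for all $i$.

It remains to pass from $\bar\delta_i$ to $\delta_i$. Let $c_0=1$ and $c_1=\dots=c_{r-1}=1-\beta$. For $i\ge r$,
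\begin{align*}
\sum_{k=0}^{r-1}c_k(v_{i-k}-v_{i-k-1})&=\dot{\bar\delta}_i-\bar ha_i,\\
\sum_{k=0}^{r-1}c_k\delta_{i-k}&=\bar\delta_i-h\sum_{k=0}^{r-1}c_k(v_i-v_{i-k}).
\end{align*}
The polynomial $\sum c_k\zeta^k=(1-\beta\zeta-(1-\beta)\zeta^r)/(1-\zeta)$ has no zero in $|\zeta|\le1$. Both recursions in $i$ are therefore exponentially stable. By \eqref{eq:local}, the first bounds $\|v_i-v_{i-1}\|_2$ by $C\max_{k\le i}\|a_k\|_2$. The second then gives the same bound for $\|\delta_i\|_2$.
\end{proof}

\section{Explicit Limits and Discussion}\label{sec:examples}

Each $\Delta\in\cB$ gives a lower bound $\te(P_\Delta)$ on $h^*$, and each matched $L$ gives an upper bound $\Phi(L)$. Under the following condition both can be chosen explicitly.

\begin{theorem}\label{thm:explicit}
Let $E=N/(P_0-N)$. Suppose that $\overline{E(j\omega)}$ is the boundary function of some $E^\sharp\in H^\infty$, and that $\re E(j\omega)\le E(0)$ for all $\omega$. Then $h^*=\te(P_0-N)$, and the supremum is attained at $\Delta=-1$.
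\end{theorem}

\begin{proof}
Since $|N(0)|<1$, we have $E(0)>-\frac12$. Put $g=2E(0)-E^\sharp$ and $L=g/(1+g)$. As $g$ is bounded and $\re g\ge E(0)$, we have $\|L\|_\infty<1$. On the axis,
\[
g-E=2(E(0)-\re E)\ge0,
\]
and this is $O(\omega^2)$ near $0$. Since $N/P_0=E/(1+E)$, the function $L$ is matched.

For $|\zeta|=1$, $\zeta\ne-1$, the number $p=1/(1+\zeta)$ has real part $\frac12$. With $F=(P_0-N)(1+g)$,
\[
\frac{P_0+N\zeta}{1+L\zeta}=F\,\frac{p+E}{p+g},\qquad |p+g|^2-|p+E|^2=(g-E)(1+2E(0))\ge0 .
\]
Thus $m_L=|F|$, attained at $\zeta=-1$. By Lemma~\ref{lem:approx}, $F/P_0=(1-N/P_0)/(1-L)$ equals $1+o(\sigma)$ on the positive axis. Monotone convergence and \eqref{eq:PJ} show that the integral term in \eqref{eq:Phi} equals $\te(F)-\te(P_0)$. The factors $1+g$ and $1-V$ are outer, so $\Phi(L)=\te(P_0-N)=\te(P_{-1})\le h^*$. Lemma~\ref{lem:approx} and Theorem~\ref{thm:minimax} give $h^*\le\Phi(L)$.
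\end{proof}

\subsection{A delay or a lag with a model error}

\begin{corollary}\label{cor:eps}
Let $\tau>0$ and $0<\varepsilon<1$. For the ball $\|a_i-P_0u_i\|_T\le\varepsilon\|u_i\|_T$,
\[
h^*=\tau\,\frac{1+\varepsilon}{1-\varepsilon}\quad\text{if }P_0=e^{-\tau s},\qquad
h^*=\frac{2\varepsilon\tau}{1-\varepsilon}\quad\text{if }P_0=\frac1{1+\tau s}.
\]
\end{corollary}

\begin{proof}
Here $V=0$ and $N=W=\varepsilon$. We apply Theorem~\ref{thm:explicit} with $E^\sharp(s)=E(-s)$.

For the delay, $E(-s)=\varepsilon e^{-\tau s}/(1-\varepsilon e^{-\tau s})$ has $H^\infty$ norm $E(0)$. The inner factor of $P_0-N$ is $(e^{-\tau s}-\varepsilon)/(1-\varepsilon e^{-\tau s})$, and its derivative at $0$ is $-\tau(1+\varepsilon)/(1-\varepsilon)$.

For the lag, put $\alpha=\varepsilon\tau/(1-\varepsilon)$. Then $E=E(0)(1+\tau s)/(1-\alpha s)$, so $E(-s)\in H^\infty$ and $\re E=E(0)(1-\tau\alpha\omega^2)/(1+\alpha^2\omega^2)\le E(0)$. The only zero of $P_0-N$ is $1/\alpha$.
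\end{proof}

The two limits differ by exactly $\tau$. A delay costs its full length, whereas a lag costs headway only together with model error. This quantifies the observation in~\cite[Remark 3]{DKP}. For $\tau=0.5$~s and $\varepsilon=0.2$, the limits are $0.75$~s and $0.25$~s.

For the delay, the ideal filters corresponding to the proof of Theorem~\ref{thm:explicit} are
\[
K=\frac{2-(1+\varepsilon)e^{-\tau s}}{1+\varepsilon-2\varepsilon e^{-\tau s}},\qquad
Q=\frac{1-\varepsilon}{1+\varepsilon-2\varepsilon e^{-\tau s}} .
\]
They give $|G(j\omega,\zeta)|\le1$, with equality at all frequencies when $\zeta=-1$. The law \eqref{eq:law} uses strictly proper rational approximations. As $\varepsilon\to0$, $K$ tends to $2-e^{-\tau s}$, which extrapolates the observed model error linearly over one delay.

\subsection{A ball containing all lags and delays up to $\tau_0$}

\begin{corollary}\label{cor:k}
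Let $\tau_0>0$ and $0<k<1$. The real $P\in H^\infty$ that satisfy
\begin{equation}\label{eq:kball}
(1-k^2)\,\frac{|1-P(j\omega)|^2}{\tau_0^2\omega^2}+k^2|P(j\omega)|^2\le1\qquad\text{for almost all }\omega
\end{equation}
form a set $\cP$ as in \eqref{eq:P}, and $h^*=2\tau_0/(1+k)$. This set contains every actuator whose impulse response is a probability measure on $[0,\infty)$ with mean at most $\tau_0$.
\end{corollary}

\begin{proof}
Put $\tau_1=\tau_0/(1-k^2)$ and
\[
P_0=1,\qquad W=\frac{\tau_0s}{1+k\tau_1s},\qquad V=\frac{k^2\tau_1s}{1+k\tau_1s},\qquad N=\frac{\tau_1s}{1+k\tau_1s}.
\]
Assumption~\ref{ass} holds, with $\|V\|_\infty=k$. Solving \eqref{eq:P} for $\Delta$ gives
\[
\Delta=\frac{(P-1)(1+k\tau_1s)}{\tau_1s\,(1-k^2P)} .
\]
The identity $|1-k^2P|^2-k^2|1-P|^2=(1-k^2)(1-k^2|P|^2)$ shows that $|\Delta|\le1$ on the axis is equivalent to \eqref{eq:kball}. Under \eqref{eq:kball} we have $\|k^2P\|_\infty\le k$, so $\Delta$ is in the Smirnov class and hence in $\cB$.

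With $\alpha=\tau_0/(1+k)$ we have $E=\tau_1s/(1-\alpha s)$, so $E(-s)\in H^\infty$ and $\re E\le0=E(0)$. The only zero of $P_0-N$ is $1/\alpha$, and Theorem~\ref{thm:explicit} gives $h^*=2\alpha$. Finally, the transform of a probability measure with mean at most $\tau_0$ satisfies $|P|\le1$ and $|1-P|\le\tau_0|\omega|$.
\end{proof}

The ball \eqref{eq:kball} contains the lags of~\cite{DKP}, the delays of~\cite{MPD}, and all their cascades and mixtures with mean at most $\tau_0$. For $k=k_a$, the value found in those papers for one control law is thus the limit for all causal controllers on this larger class. The obstruction is the actuator
\[
P_{-1}(s)=\frac{1+k-\tau_0s}{1+k+k\tau_0s},
\]
which is neither a lag nor a delay. With $r$ predecessors and linear controllers, Theorem~\ref{thm:r} gives the limit $2\tau_0/(r(1+k))$.

\section{Conclusion}\label{sec:conclusion}

For a ball of actuators satisfying Assumption~\ref{ass}, the infimum of the string stable time headways is the supremum of the excess-phase delay over its LTI members. No causal controller based on the predecessor's motion goes below this value. Above it, one linear controller serves the whole ball, with length-independent bounds for its nonlinear and time-varying members. For linear controllers, the motion of $r$ predecessors divides the limit by $r$.

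We have not decided the case $h=h^*$. The construction gives no bound on the filter order or the convergence rate as $h$ approaches $h^*$. For a family that is not a ball, such as an interval of pure delays, an enclosing ball gives only an upper bound. Sensor noise, saturation and several independent uncertainty blocks remain to be treated.

\appendix

\section{}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We use the disc variable $y=(1-s)/(1+s)$. The Fej\'er means of a real $H^\infty$ function are real polynomials in $y$. They have no larger norm, and they converge to the function in the half-plane and almost everywhere on the axis.

\smallskip
\textbf{Step 1: $\cK$ is nonempty.} For small $\eta>0$ let
\[
K_0=\frac1{1+s/\eta}+\Bigl(\frac1\eta-P_0'(0)\Bigr)\frac{s}{(1+s/\eta^2)^2}.
\]
Then $K_0(0)=1$ and $K_0'(0)=-P_0'(0)$, so $1-K_0P_0=O(s^2)$. The second term has norm $O(\eta)$. Put $L_0=V+K_0W$. For $|\omega|\ge\sqrt\eta$, we have $L_0=V+o(1)$ as $\eta\to0$. For $|\omega|\le\sqrt\eta$, $L_0$ is within $o(1)$ of $V(0)+W(0)/(1+j\omega/\eta)$. This point lies on the circle whose diameter joins $V(0)$ and $N(0)$, both in $(-1,1)$. Hence $\|L_0\|_\infty<1$ for small $\eta$, and we fix such a $K_0\in\cK$.

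\smallskip
\textbf{Step 2: behaviour at $0$.} Let $L$ be matched. Since $N/P_0-L_0=W(1-K_0P_0)/P_0=O(s^2)$, the function $(L-L_0)/s^2$ is integrable on the axis. It is in the Smirnov class, and therefore in $H^1$. By the Poisson formula, an $H^1$ function is $o(1/\sigma)$ as $\sigma\downarrow0$. Hence $L-N/P_0=o(\sigma)$.

\smallskip
\textbf{Step 3: reduction to $\|L\|_\infty<1$.} If $\|L'\|_\infty<1$ and $|\zeta|\le1$, then
\[
\frac{|1+L\zeta|}{|1+L'\zeta|}\le1+\frac{|L-L'|}{1-|L'|}.
\]
Consequently
\begin{equation}\label{eq:lip}
\Phi(L')\le\Phi(L)+\frac1\pi\int\frac{|L-L'|}{1-|L'|}\,\frac{d\omega}{\omega^2}.
\end{equation}
The function $L'=(1-t)L+tL_0$, $0<t<1$, is matched and has norm less than one. For it, the quotient in \eqref{eq:lip} is at most $|L-L_0|/(1-\|L_0\|_\infty)$ and tends to zero almost everywhere as $t\downarrow0$. By dominated convergence, we may assume that $\|L\|_\infty<1$.

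\smallskip
\textbf{Step 4: rational cutoffs.} Let $\psi$ be a real multiple of $Ws^2/(1+s)^3$ that is positive on $(0,\infty)$ and has $\|\psi\|_\infty\le1$. It is rational and has no zero in the open half-plane, so its argument is bounded there. Thus $\psi^{1/n}\to1$ almost everywhere on the axis, and the values of $\psi^{1/n}$ lie within $O(1/n)$ of $[0,1]$.

For fixed $n$, $\psi^{1/n}$ is a uniform limit of products of $\psi$ with real polynomials in $y$. To see this, let $\psi_t$ be $\psi$ with $y$ replaced by $ty$, $0<t<1$. Then $|\psi/\psi_t|\le C$, because $|y-y_0|\le2|ty-y_0|$ for $|y|\le1\le|y_0|$. So $\psi\,\psi_t^{1/n-1}$ is bounded by $C|\psi|^{1/n}$, and it converges uniformly to $\psi^{1/n}$ as $t\uparrow1$. The factor $\psi_t^{1/n-1}$ is a uniform limit of its Taylor polynomials in $y$.

We obtain functions $\chi_n$, each equal to $\psi$ times a real polynomial in $y$, such that $\chi_n\to1$ almost everywhere and $\sup_\omega\operatorname{dist}(\chi_n,[0,1])\to0$.

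\smallskip
\textbf{Step 5: the controller.} Let $L^{(k)}$ be the Fej\'er means of $L$, and put
\[
K=K_0+\frac{\chi_n}{W}\,(L^{(k)}-L_0),\qquad L'=V+KW=(1-\chi_n)L_0+\chi_nL^{(k)} .
\]
The difference $K-K_0$ is stable, strictly proper, rational and $O(s^2)$. Also
\[
\|L'\|_\infty\le\max(\|L\|_\infty,\|L_0\|_\infty)+o(1)
\]
as $n\to\infty$, uniformly in $k$. So $K\in\cK$ for large $n$. Finally,
\[
L'-L=(\chi_n-1)(L-L_0)+\chi_n(L^{(k)}-L).
\]
By dominated convergence, the first term is small in $L_1(d\omega/\omega^2)$ for large $n$. For fixed $n$, so is the second for large $k$, since $\chi_n/\omega^2$ is integrable. Now \eqref{eq:lip} proves the lemma.
\end{proof}

\section{}\label{app:minimax}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:minimax}]
By Lemma~\ref{lem:approx}, it suffices to find matched functions $L$ with $\Phi(L)\le h^*+o(1)$. Steps 1 and 2 replace $\te$ by a functional $J$ that behaves well under limits. Step 3 maximizes a regularized version of $J$. Steps 4 and 5 turn the optimality condition into a feedback, and Step 6 evaluates its cost.

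Choose $R>0$ and $\gamma_0<1$ such that, on a neighbourhood of $|s|\le R$, the functions $P_0$ and $N$ are analytic, $P_0\ne0$ and $|N/P_0|\le\gamma_0$. Let $\Omega=\{|s|<R,\ \re s>0\}$. Let $\cC$ be the upward path formed by the two rays $|\omega|>R$ of the imaginary axis and the arc $|s|=R$, $\re s>0$. On $\cC$ consider the finite complex measure
\[
d\nu=\frac{j\,ds}{\pi s^2},
\]
which equals $d\omega/(\pi\omega^2)$ on the rays.

\smallskip
\textbf{Step 1: a contour formula.} Let $F$ be bounded and analytic in $\Omega$ and continuous up to the arc. On the diameter, $F$ denotes its boundary values. On the rays, let $F$ be any function whose real part is $\nu$-integrable. Then
\begin{equation}\label{eq:contour}
\lim_{\sigma\downarrow0}\frac{\Pi[\re F](\sigma)-\re F(\sigma)}{\sigma}=\re\int_{\cC}F\,d\nu .
\end{equation}
Indeed, for $0<\sigma<R$ the residue theorem gives
\[
\frac1\pi\int_{-R}^R\frac{F(j\omega)}{\sigma^2+\omega^2}\,d\omega=\frac{F(\sigma)}\sigma+\frac1{\pi j}\int_{\rm arc}\frac{F(s)}{\sigma^2-s^2}\,ds .
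\]
Take real parts, add the integrals over the rays, and let $\sigma\downarrow0$. In particular, the choice $F=\log P_\Delta$ and \eqref{eq:PJ} show that $\te(P_\Delta)$ exists and is finite.

\smallskip
\textbf{Step 2: the functional $J$.} Put $\gamma=N/P_0$ on $\overline\Omega$. On the rays define, almost everywhere,
\[
\gamma=\begin{cases}N/P_0,&|N|\le|P_0|,\\[2pt] \overline{P_0/N},&|N|>|P_0|.\end{cases}
\]
Then $|\gamma|\le1$. With $M=\max(1,|N/P_0|)$ on the axis,
\begin{equation}\label{eq:flip}
|P_0+N\zeta|=|P_0|\,M\,|1+\gamma\zeta|\qquad(|\zeta|=1).
\end{equation}
Define
\[
J_0=\te(P_0)+\frac1\pi\int\log M\,\frac{d\omega}{\omega^2},\qquad J(\Delta)=J_0+\re\int_{\cC}\log(1+\gamma\Delta)\,d\nu .
\]
Here $J_0$ is finite, because $M=1$ on $[-R,R]$ and $\log|P_0|$ is Poisson integrable. Let $\Delta\in\cB$ be inner. Since $1+V\Delta$ is outer, \eqref{eq:PJ}, \eqref{eq:contour} and \eqref{eq:flip} give $J(\Delta)=\te(P_\Delta)\le h^*$. We claim that also
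\begin{equation}\label{eq:Jle}
J(\Delta)\le h^*\qquad\text{whenever }\Delta\in\cB,\ \|\Delta\|_\infty<1 .
\end{equation}

By Fej\'er approximation and bounded convergence, we may take $\Delta$ to be a real polynomial of degree at most $n$ in $y=(1-s)/(1+s)$. The function $\Delta^\sharp(s)=y^n\Delta(-s)$ is again such a polynomial, with the same norm. For $t>0$ put
\[
\xi=y^ne^{-ts},\qquad \Delta_t=\frac{\Delta+\xi}{1+\Delta^\sharp e^{-ts}}\in H^\infty .
\]
On the axis $\Delta_t=(\Delta+\xi)/(1+\overline\Delta\xi)$. So $\Delta_t$ is real and inner, and $J(\Delta_t)\le h^*$.

On the arc, $\Delta_t\to\Delta$ pointwise as $t\to\infty$, and $|\gamma|\le\gamma_0$. The contribution of the arc to $J(\Delta_t)-J(\Delta)$ therefore tends to zero. On the rays,
\[
1+\gamma\Delta_t=(1+\gamma\Delta)\,\frac{1+b\xi}{1+\overline\Delta\xi},\qquad b=\frac{\gamma+\overline\Delta}{1+\gamma\Delta},\qquad |b|\le1 .
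\]
For any $|b'|\le1$, termwise integration of the logarithmic series gives
\[
\Bigl|\int_0^T\log|1+b'e^{-j\omega t}|\,dt\Bigr|\le\sum_{k\ge1}\frac2{k^2|\omega|}\le\frac{\pi^2}{3R}\qquad(|\omega|>R).
\]
Fubini's theorem applies, since the logarithms are bounded above. So the contribution of the rays, averaged over $t\in[0,T]$, is $O(1/T)$. Thus $J(\Delta)=\lim_{T\to\infty}\frac1T\int_0^TJ(\Delta_t)\,dt\le h^*$, which is \eqref{eq:Jle}.

\smallskip
\textbf{Step 3: a maximizer and its dual function.} Fix $\theta\in(\gamma_0,1)$. Let $\gamma_\theta=\gamma$ on $\overline\Omega$ and $\gamma_\theta=\theta\gamma$ on the rays, so that $|\gamma_\theta|\le\theta$ everywhere. Let $J_\theta$ be $J$ with $\gamma_\theta$ in place of $\gamma$ and with the same constant $J_0$. The values $J_\theta(\Delta)$ and $J(\theta\Delta)$ differ only in the integral over the arc. So \eqref{eq:Jle} gives
\begin{equation}\label{eq:Jtheta}
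J_\theta(\Delta)\le h^*+C(1-\theta)\qquad(\Delta\in\cB),
\end{equation}
with $C$ independent of $\theta$.

If $\Delta_n\to\Delta$ locally uniformly in $\cB$, then each power $\Delta_n^k$ converges to $\Delta^k$ weak$^*$ on the axis and boundedly on the arc. The logarithmic series converges uniformly, so $J_\theta(\Delta_n)\to J_\theta(\Delta)$. By Montel's theorem, $J_\theta$ has a maximizer $\Delta_*\in\cB$. Put
\[
Z=\frac{\gamma_\theta}{1+\gamma_\theta\Delta_*},\qquad \ell(\phi)=\int_{\cC}Z\phi\,d\nu .
\]
Since $\cB$ is convex, differentiation along segments gives $\re\ell(\phi)\le\re\ell(\Delta_*)$ for all $\phi\in\cB$.

For complex $\phi\in H^\infty$ let $\phi^{\rm c}(s)=\overline{\phi(\bar s)}$. By conjugate symmetry, $\ell(\phi^{\rm c})=\overline{\ell(\phi)}$, so $\re\ell(\phi)=\ell(\frac12(\phi+\phi^{\rm c}))$. Therefore $\ell(\Delta_*)$ is the norm of $\ell$ on complex $H^\infty$. Expressing the values of $\phi$ on the arc by the Poisson formula shows that $\ell$ has a kernel in $L_1(\mathbb R)$. Lemma~\ref{lem:dual} gives a kernel $f$ with $\|f\|_1=\ell(\Delta_*)=\int f\Delta_*\,d\omega$. Averaging $f(\omega)$ with $\overline{f(-\omega)}$, we may take it to be conjugate symmetric. It follows that
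\begin{equation}\label{eq:align}
f\Delta_*=|f|\quad\text{almost everywhere}.
\end{equation}

\smallskip
\textbf{Step 4: the feedback.} On the axis put
\[
g=Z-\pi\omega^2f,\qquad \lambda=\pi\omega^2|f|=(Z-g)\Delta_* .
\]
Take $\phi=s^2\phi_1/(1+s)^2$ with $\phi_1$ in complex $H^\infty$. Then $Z\phi/s^2$ is bounded and analytic in $\Omega$. By Cauchy's theorem, the arc in $\ell(\phi)$ can be replaced by the diameter. Comparing with $\ell(\phi)=\int f\phi\,d\omega$ gives
\[
\int\frac{g}{(1+j\omega)^2}\,\phi_1\,d\omega=0\qquad\text{for all }\phi_1\in H^\infty .
\]
So the integrable function $g/(1+s)^2$ belongs to $H^1$. Equivalently, $g$ belongs to $H^1$ of the unit disc in the variable $y$. It is real by symmetry.

In particular, $g\Delta_*$ is the Poisson integral of its boundary values. On the axis,
\[
\re(g\Delta_*)=\re\frac{\gamma_\theta\Delta_*}{1+\gamma_\theta\Delta_*}-\lambda\le\frac\theta{1+\theta}<\frac12 ,
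\]
so the same bound holds in the half-plane. Define
\[
L=\frac{g}{1-g\Delta_*}.
\]
Since $|L|\le2|g|$, the function $L$ also lies in $H^1$ of the disc. Where $\lambda=0$, we have $g=Z$ and $L=\gamma_\theta$. Where $\lambda>0$, \eqref{eq:align} gives $|\Delta_*|=1$, and then $|L|=|g\Delta_*|/|1-g\Delta_*|<1$. Hence $|L|<1$ almost everywhere and $L\in\cB$. Moreover,
\[
|L-\gamma_\theta|=\frac{|g-Z|}{|1-g\Delta_*|\,|1-Z\Delta_*|}\le4\pi\omega^2|f| .
\]
Thus $L$ is matched.

\smallskip
\textbf{Step 5: $\Delta_*$ is the worst perturbation at almost every frequency.} For fixed $\omega$ let $\Gamma(\zeta)=(1+\gamma_\theta\zeta)/(1+L\zeta)$. We claim that
\begin{equation}\label{eq:max}
\max_{|\zeta|\le1}|\Gamma(\zeta)|=|\Gamma(\Delta_*)| .
\end{equation}
If $\lambda=0$, then $\Gamma\equiv1$. If $\lambda>0$, then $|\Delta_*|=1$, and since $L/(1+L\Delta_*)=g$,
\[
\frac{\Delta_*\Gamma'(\Delta_*)}{\Gamma(\Delta_*)}=(Z-g)\Delta_*=\lambda>0 .
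\]
The M\"obius map $\Gamma$ has no zero or pole in the closed unit disc, so it maps that disc onto a closed disc that omits $0$. The outward normal of the image at $\Gamma(\Delta_*)$ has the direction of $\Delta_*\Gamma'(\Delta_*)$, which is the direction of $\Gamma(\Delta_*)$. The image therefore has centre $(1-t)\Gamma(\Delta_*)$ and radius $t|\Gamma(\Delta_*)|$ for some $t>0$. As it omits $0$, we have $t<\frac12$. So $\Gamma(\Delta_*)$ is its farthest point from the origin, which proves \eqref{eq:max}.

\smallskip
\textbf{Step 6: the cost.} For $|x|\le1$,
\[
|1+\theta x|^2-\theta|1+x|^2=(1-\theta)(1-\theta|x|^2)\ge0 .
\]
Hence $|1+\gamma\zeta|\le\theta^{-1/2}|1+\gamma_\theta\zeta|$ on the rays. The maximum in $m_L$ is attained on $|\zeta|=1$, so \eqref{eq:flip} and \eqref{eq:max} give
\begin{equation}\label{eq:cost}
\Phi(L)\le J_0+\frac{\log(1/\theta)}{\pi R}+\frac1\pi\int\log\Bigl|\frac{1+\gamma_\theta\Delta_*}{1+L\Delta_*}\Bigr|\,\frac{d\omega}{\omega^2}.
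\end{equation}
The last integrand is nonnegative by \eqref{eq:max}, since $\Gamma(0)=1$. Put $F=\log(1+\gamma_\theta\Delta_*)$. By monotone convergence, the last term in \eqref{eq:cost} is
\[
\lim_{\sigma\downarrow0}\frac{\Pi[\re F](\sigma)-\Pi[\log|1+L\Delta_*|](\sigma)}{\sigma}.
\]
The function $1+L\Delta_*$ has positive real part and is therefore outer. Together with Lemma~\ref{lem:approx}, this gives
\[
\Pi[\log|1+L\Delta_*|](\sigma)=\log|1+L(\sigma)\Delta_*(\sigma)|=\re F(\sigma)+o(\sigma).
\]
By \eqref{eq:contour}, the limit equals $\re\int_{\cC}F\,d\nu=J_\theta(\Delta_*)-J_0$. Now \eqref{eq:Jtheta} and \eqref{eq:cost} yield
\[
\Phi(L)\le h^*+C(1-\theta)+\frac{\log(1/\theta)}{\pi R}.
\]
Letting $\theta\uparrow1$ completes the proof.
\end{proof}

\end{document}
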